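# Safe Screening Rules for Optimal Design with a Weak or Absent Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening rules discard candidate points that cannot support an optimal design. For Bayesian $c$-optimality, the rule of Sagnol and Pronzato has a safety margin of order $\sqrt{\epsilon/\lambda}$, where $\epsilon$ is the duality gap and $\lambda$ the prior precision, so it becomes void as the prior vanishes. We give a closed-form rule that contains theirs and is safe for every $\lambda\ge0$. For every smooth model on a $d$-dimensional cube and almost every $c$, its margin on a grid of mesh $1/n$ is $O(\sqrt\epsilon+1/n)$, uniformly in $\lambda\ge 0$, even if the optimal design is singular. Under a nondegeneracy condition, it leaves $O(1+p\epsilon^{d/2})$ of the $p$ grid points. Under the same condition, and for small $\epsilon\ge n^{-2}$, we bound the power of all rules that see the iterate only through its information matrix and its gap. They leave a fixed fraction of the grid when the optimal design is singular and $\lambda\le\epsilon$. They leave at least of order $p\epsilon^{d/4}$ points when the optimal design has several support points, one of them interior. The margin bound extends to $L$-optimality.

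## 1 Introduction

The precision with which an unknown quantity can be estimated depends on where the observations are taken. In a linear model with parameter $\theta$, a *$c$-optimal design* distributes the observations over $p$ candidate points so as to minimize the variance of the estimator of $c^\top\theta$. Few candidates usually receive a positive weight. The others are called *inessential*, and removing them while an algorithm is running makes all later iterations cheaper.

Tests of this kind are available for $D$-optimality (Harman and Pronzato, 2007), Kiefer's criteria (Pronzato, 2013), $E$-optimality (Harman and Rosa, 2019), and $c$- and $A$-optimality (Pronzato and Sagnol, 2021). For the Lasso, they go back to El Ghaoui et al. (2012). Fercoq et al. (2015) enclose the dual solution in a ball whose radius is given by the duality gap. Smaller regions were obtained by Yamada and Yamada (2021) and Tran et al. (2022, 2023), and Dantas et al. (2021) exploit local strong concavity of the dual.

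Sagnol and Pauwels (2019) showed that Bayesian $c$-optimal design is a Lasso problem with a squared penalty. From this, Sagnol and Pronzato (2023, Theorem 3.6) derived the following rule, written here in the normalization of Section 2. If $y$ is an $\epsilon$-suboptimal dual point, then $a_i$ is inessential whenever
$$\max_j|a_j^\top y|-|a_i^\top y|>\sqrt{\epsilon\,(1+\|a_i\|^2/\lambda)}.\tag{1.1}$$
We call the right-hand side the *margin*. The parameter $\lambda$ is the prior precision per observation. It tends to zero with growing sample size, and it equals zero in classical design. The rules of Pronzato and Sagnol (2021) allow $\lambda=0$, but they rely on the inverse of the information matrix. This is a real obstacle, because $c$-optimal designs can be singular for an open set of vectors $c$.

**Our contribution** is a rule that needs neither a prior nor a nonsingular optimal design.

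- Theorem 3.2 gives a closed-form test for any finite candidate set spanning $\mathbb R^m$ and any $\lambda\geq0$. It costs $O(m^2)$ operations per point and includes (1.1) as a special case.
- For every smooth model on a cube and almost every $c$, its margin on a grid of mesh $1/n$ is $O(\sqrt\epsilon+1/n)$, with a constant independent of $\lambda$ and of the iterate (Theorem 4.2).
- For nondegenerate problems with $d$ factors, $O(1+p\epsilon^{d/2})$ points remain (Theorem 4.4).
- For these problems and small $\epsilon\ge n^{-2}$, any rule based on the information matrix and the gap keeps a fixed fraction of the grid if the optimal design is singular and $\lambda\le\epsilon$. Even for fixed $\lambda>0$, it keeps at least of order $p\epsilon^{d/4}$ points if there are several support points and one is interior (Theorem 4.7).

The rule rests on the fact that the optimal dual slacks are nonnegative and have a small average under the current design. In linear programming, Todd (1988) and Ye (1990) used this fact to build ellipsoids that contain the dual solutions; Remark 4.1 compares their construction with ours. Mialon et al. (2020) obtain safe regions without strong convexity by running the ellipsoid method. Our inequalities are instead explicit. One multiplies constraints together, in the spirit of Sherali and Adams (1990). The other is a discrete form of the inequality of Glaeser (1963), by which a smooth nonnegative function has a small slope wherever it is small.

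Section 2 fixes the notation, and Section 3 derives the rule. Section 4 analyses it on grids and proves the lower bounds. Section 5 gives an example with singular designs, and Appendix A treats $L$-optimality.

## 2 Background on optimal designs and notation

Let $A=[a_1,\dots,a_p]\in\mathbb R^{m\times p}$ have rank $m$, and let $c\ne0$ and $\lambda\ge0$. A design is a probability vector $w$. Its information matrix and criterion are
$$M(w)=\lambda I+\sum_iw_ia_ia_i^\top,\qquad \phi(w)=\sup_y\,\{2c^\top y-y^\top M(w)y\}.$$
Thus $\phi(w)=c^\top M^-(w)c$ if $c$ is in the range of $M(w)$, and $\phi(w)=\infty$ otherwise. A design is $c$-optimal if it minimizes $\phi$.

Put $h(y)=\|A^\top y\|_\infty$. The primal and dual objectives are
$$L(x,z)=\|x\|_1^2+\lambda\|z\|^2\quad\text{subject to } Ax+\lambda z=c,$$
$$D(y)=2c^\top y-\lambda\|y\|^2-h(y)^2 .$$
We use the known equalities
$$\min\phi=\min L=\max D.\tag{2.1}$$
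For $\lambda>0$, these are Theorem 3.1 and equation (3.13) of Sagnol and Pronzato (2023), whose objectives and dual variable are $\lambda$ times ours. For $\lambda=0$, they follow from the theorem of Elfving (1952) and linear programming duality.

If $w^*$ and $y^*$ are optimal, then
$$\phi(w^*)\ge D(y^*)+\sum_iw_i^*\big(h(y^*)^2-(a_i^\top y^*)^2\big).$$
By (2.1), $a_i$ is therefore inessential whenever $|a_i^\top y^*|<h(y^*)$.

An *iterate with gap $\epsilon>0$* consists of a feasible pair $(x,z)$ and a vector $y$ with $L(x,z)-D(y)\le\epsilon$. A design $w$ with $\phi(w)<\infty$ provides a feasible pair: solve $M(w)z=c$ and put $x_i=w_ia_i^\top z$. Then $L(x,z)\le\phi(w)$ by the Cauchy–Schwarz inequality, so any positive $\epsilon\ge\phi(w)-D(y)$ can be used.

Write $\rho=\|x\|_1$ and $b_i=\operatorname{sign}(x_i)a_i$, with $\operatorname{sign}(0)=1$. Substituting $c=Ax+\lambda z$ in $D$ gives, for every $y'$,
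$$L(x,z)-D(y')=\lambda\|y'-z\|^2+(h(y')-\rho)^2+2\sum_i|x_i|\big(h(y')-b_i^\top y'\big).\tag{2.2}$$
All terms on the right are nonnegative.

We lift a dual point to $\bar y=(y,h(y))\in\mathbb R^{m+1}$, and a signed candidate $b=\pm a_i$ to $\bar b=(b,-1)$. The *slack* of $b$ at $y$ is $-\bar b^\top\bar y=h(y)-b^\top y\ge0$.

## 3 Screening rules for an arbitrary prior precision

### 3.1 Three inequalities for the dual solutions

Fix an iterate with gap $\epsilon$. Let $\mathcal T$ be any set of index triples $(i,j,k)$ in which each index appears at most $J$ times in first position. To each triple we attach the vectors
$$u=\frac{a_j-a_k}2,\qquad q=a_i-\frac{a_j+a_k}2 .$$
Every choice of $\mathcal T$ is safe. The useful triples are those for which $a_i$ is close to the midpoint of $a_j$ and $a_k$.

Let $\Gamma^{-2}$ be the smallest eigenvalue of $AA^\top/p$, so that $\|y'\|\le\Gamma h(y')$ for all $y'$. Put $R=\max_i(1+\|a_i\|^2)^{1/2}$ and $U=\max_{\mathcal T}\|u\|$, with $U=0$ if $\mathcal T$ is empty. Define
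$$B=\sum_i|x_i|\,\bar b_i\bar b_i^\top,\qquad V=\sum_{\mathcal T}|x_i|\,uu^\top,\qquad \beta=\frac{J\epsilon}2+\Gamma(\rho+\sqrt\epsilon)\sum_{\mathcal T}|x_i|\,\|q\|,$$
$$r_1=R\epsilon/2+\|B\bar y\|,\qquad r_2=U\beta+\|Vy\|.$$

**Lemma 3.1.** *For any dual solution $y^*$, the vector $\Delta=(\Delta_y,\Delta_h)=\bar y^*-\bar y$ satisfies*
$$\lambda\|\Delta_y\|^2+\Delta_h^2\le\epsilon,\qquad\|B\Delta\|\le r_1,\qquad\|V\Delta_y\|\le r_2.\tag{3.1}$$
*Moreover, $r_1\le R\epsilon$ and $r_2\le2U\beta$.*

*Proof.* Apply (2.2) to an optimal pair $(x^*,z^*)$. The choice $y'=y^*$ gives $\lambda\|z^*-y^*\|^2=0$ and $\|x^*\|_1=h(y^*)$. The choice $y'=y$ then gives the first inequality, which is the one behind (1.1).

Now let $y'$ be either $y$ or $y^*$, and apply (2.2) to $(x,z)$. Its left-hand side is at most $\epsilon$, so
$$\sum_i|x_i|\,|\bar b_i^\top\bar y'|\le\epsilon/2,\qquad h(y')\le\rho+\sqrt\epsilon.\tag{3.2}$$
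Since $\|\bar b_i\|\le R$, it follows that $\|B\bar y'\|\le R\epsilon/2$.

For a triple, the vectors $(a_i-q)\pm u$ are the candidates $a_j$ and $a_k$. Hence $|(a_i-q)^\top y'|+|u^\top y'|\le h(y')$, which implies
$$|u^\top y'|\le h(y')-b_i^\top y'+\Gamma\|q\|\,h(y').$$
Multiplying by $|x_i|$, summing over $\mathcal T$ and using (3.2), we get $\sum_{\mathcal T}|x_i||u^\top y'|\le\beta$. Thus $\|Vy'\|\le U\beta$.

The two bounds at $y'=y^*$ give the rest of (3.1) by the triangle inequality. The same bounds at $y'=y$ give the estimates of $r_1$ and $r_2$. ∎

### 3.2 The rule

For a probability vector $(\theta_0,\theta_1,\theta_2)$, let
$$G=\frac{\theta_0}{\epsilon}\begin{pmatrix}\lambda I&0\\0&1\end{pmatrix}+\frac{\theta_1}{r_1^2}B^2+\frac{\theta_2}{r_2^2}\begin{pmatrix}V^2&0\\0&0\end{pmatrix},\tag{3.3}$$
where the last term is omitted if $V=0$.

**Theorem 3.2.** *Let $\lambda\ge0$ and suppose that $G$ is nonsingular. If*
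$$h(y)-b^\top y>\big(\bar b^\top G^{-1}\bar b\big)^{1/2}\quad\text{for both } b=a_i\text{ and } b=-a_i,\tag{3.4}$$
*then $a_i$ supports no $c$-optimal design.*

*Proof.* Lemma 3.1 gives $\Delta^\top G\Delta\le1$, so $|\bar b^\top\Delta|\le(\bar b^\top G^{-1}\bar b)^{1/2}$. The slack of $b$ at $y^*$ is $h(y)-b^\top y-\bar b^\top\Delta$, which is positive for both signs. Therefore $|a_i^\top y^*|<h(y^*)$. ∎

For $\lambda>0$ and $\theta=(1,0,0)$, the test (3.4) is exactly (1.1). Bounding $G$ from below by its smallest eigenvalue gives a rule of the same form as (1.1) for every $\theta$.

**Corollary 3.3.** *If $G\succeq r^{-2}I$ for some $r>0$, then every $a_i$ with $h(y)-|a_i^\top y|>r\sqrt{1+\|a_i\|^2}$ is inessential.*

**Remark 3.1.** For bounded $J$, testing all points costs $O(m^2p)$ operations, the same order as forming $M(w)$. Once $r$ is known, Corollary 3.3 costs $O(m)$ per point. The rule remains safe when applied repeatedly inside a solver, with $h(y)$ computed over the remaining points and with the original $\Gamma$ and triples. Indeed, $y^*$ stays optimal after each deletion, with the same value of $h(y^*)$, and the proof of (3.1) uses $\Gamma$ and the triples only at $y^*$.

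## 4 Efficiency of screening on a grid

Let $\mathcal X=[0,1]^d$. Let $a(\cdot)$ be a $C^\infty$ map from a neighbourhood of $\mathcal X$ to $\mathbb R^m$, such that $a(\mathcal X)$ spans $\mathbb R^m$. The candidates are $a_i=a(t_i)$, where $t_i$ ranges over the $p=(n+1)^d$ points of $\{0,1/n,\dots,1\}^d$. Put
$$\omega=\sqrt\epsilon+1/n,\qquad s=\lceil n\sqrt\epsilon\,\rceil/n\in[\omega/2,\omega].$$
We apply Theorem 3.2 with $\theta=(\frac13,\frac13,\frac13)$ and with all triples $(t,\,t+se_l,\,t-se_l)$ of grid points, where $e_l$ is the $l$th coordinate vector. Thus $J=d$.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They never depend on $n$, $\epsilon$, $\lambda$ or the iterate. Since $AA^\top/p\to\int_{\mathcal X}aa^\top dt\succ0$, we have $\Gamma\le C$ for large $n$.

### 4.1 A margin that does not depend on the prior

We call the $l$th coordinate *free* at $t\in\mathcal X$ if it is neither $0$ nor $1$. An *Elfving measure* is a signed measure $\xi$ on $\mathcal X$ that has minimal total variation subject to $\int a\,d\xi=c$. We denote this minimum by $\rho^\circ$. The measures $|\xi|/\rho^\circ$ are the $c$-optimal designs on $\mathcal X$ for $\lambda=0$.

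We say that $c$ is *regular* if, for every Elfving measure $\xi$, the vectors
$$a(t),\quad\partial_la(t)\qquad(t\in\operatorname{supp}\xi,\ \ l\text{ free at }t)\tag{4.1}$$
span $\mathbb R^m$. The vectors $a(t)$ alone need not span $\mathbb R^m$, so singular designs are allowed. The next argument is the one used for Terracini's lemma on secant varieties.

**Lemma 4.1.** *Lebesgue-almost every $c$ is regular.*

*Proof.* Suppose that (4.1) fails to span $\mathbb R^m$ for some $\xi$. Since $c$ lies in the span of $a(\operatorname{supp}\xi)$, we can write $c=\sum_{j=1}^k\alpha_ja(\tau_j)$ with $k\le m$ and $\tau_j\in\operatorname{supp}\xi$. Let $F_j$ be the relatively open face of $\mathcal X$ that contains $\tau_j$. Consider the smooth map
$$(\alpha',\tau')\mapsto\sum_j\alpha_j'a(\tau_j')\quad\text{on }\ \mathbb R^k\times F_1\times\dots\times F_k.$$
The range of its differential at $(\alpha,\tau)$ lies in the span of (4.1), so $c$ is a critical value. There are finitely many such maps, and Sard's theorem applies to each. ∎

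**Theorem 4.2.** *Let $c$ be regular. There are constants $C,\omega_0>0$, depending only on $a(\cdot)$ and $c$, such that*
$$G\succeq(C\omega)^{-2}I$$
*for every $\lambda\ge0$, every grid and every iterate with $\omega\le\omega_0$. Consequently, the margin in (3.4) is $O(\sqrt\epsilon+1/n)$, and every remaining point satisfies $h(y^*)-|a_i^\top y^*|=O(\sqrt\epsilon+1/n)$.*

*Proof.* We first bound $\rho$. The function $h_{\mathcal X}(y)=\max_{t\in\mathcal X}|a(t)^\top y|$ is a norm and $a$ is Lipschitz, so $h(y)\ge(1-C/n)h_{\mathcal X}(y)$. Also $c^\top y\le\rho^\circ h_{\mathcal X}(y)$. Therefore
$$\rho^2\le L(x,z)\le D(y)+\epsilon\le\frac{(\rho^\circ)^2}{(1-C/n)^2}+\epsilon.\tag{4.2}$$
Taylor's formula gives $U\le Cs$ and $\|q\|\le Cs^2$. By Lemma 3.1, $r_1\le C\omega^2$ and $r_2\le C\omega^3$. Hence, for small $\omega$ and all $(v,\eta)\in\mathbb R^m\times\mathbb R$,
$$\omega^2\binom v\eta^{\!\top}G\binom v\eta\ge\kappa\Big(\lambda\|v\|^2+\eta^2+\Big\|B\binom v\eta\Big\|^2+\|s^{-2}Vv\|^2\Big).\tag{4.3}$$

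Suppose that the claimed bound on $G$ is false. Then there is a sequence of values of $\lambda$, grids, iterates and unit vectors $(v,\eta)$, with $\omega\to0$, along which the left-hand side of (4.3) tends to zero. It follows that $\eta\to0$, so $\|v\|\to1$ and $\lambda\to0$. After passing to a subsequence, we may assume that $v\to v^\circ\ne0$ and that, weakly,
$$\sum_ix_i\delta_{t_i}\to\xi,\qquad\sum_i|x_i|\delta_{t_i}\to\nu,\qquad\text{with }|\xi|\le\nu.$$
Since $\|\lambda z\|^2\le\lambda L(x,z)\to0$, we have $\int a\,d\xi=c$. By (4.2), $\xi$ is an Elfving measure.

The third term of (4.3) tends to zero, and hence so does $\sum_i|x_i|(b_i^\top v-\eta)^2$. This gives $\int(a^\top v^\circ)^2d\nu=0$.

Next, let $\chi:\mathcal X\to[0,1]$ be continuous, with compact support in the set where $l$ is free. For small $s$, every grid point in the support of $\chi$ has a triple in direction $l$, and $u/s=\partial_la(t)+O(s)$. The fourth term of (4.3) then gives
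$$\int\chi\,(\partial_la^\top v^\circ)^2\,d\nu\le\lim s^{-2}v^\top Vv=0.$$
Thus $v^\circ$ is orthogonal to all vectors in (4.1), which contradicts regularity.

Finally, a remaining point violates (3.4) for some sign. For that sign, its slack at $y^*$ is at most twice the margin. ∎

### 4.2 The number of remaining points

Near the support of the optimal design, the matrix $B$ makes the margin smaller still. To quantify this, we use a condition of the type introduced by Duval and Peyré (2015); see also Flinth et al. (2023).

Fix $\lambda^\circ\ge0$. Let $y^\circ$ maximize $D_{\mathcal X}(y)=2c^\top y-\lambda^\circ\|y\|^2-h_{\mathcal X}(y)^2$, and put $h^\circ=h_{\mathcal X}(y^\circ)>0$ and $f(t)=h^\circ-|a(t)^\top y^\circ|$. The problem is *nondegenerate at $\lambda^\circ$* if the following conditions hold.

1. The function $f$ has finitely many zeros $t_1^\circ,\dots,t_k^\circ$. At each of them, the Hessian of $f$ in the free coordinates is positive definite, and the partial derivatives in the other coordinates are nonzero.
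2. The vectors $b_j^\circ=\varsigma_ja(t_j^\circ)$, where $\varsigma_j=\operatorname{sign}(a(t_j^\circ)^\top y^\circ)$, are linearly independent, and $c=\lambda^\circ y^\circ+\sum_j\mu_j^\circ b_j^\circ$ with all $\mu_j^\circ>0$.
3. If $\lambda^\circ=0$, then $c$ is regular.

Optimality of $y^\circ$ along its ray gives $\sum_j\mu_j^\circ=h^\circ$. The maximizer $y^\circ$ is unique. For $\lambda^\circ>0$, this follows from strong concavity. For $\lambda^\circ=0$, the measure $\sum_j\varsigma_j\mu_j^\circ\delta_{t_j^\circ}$ is an Elfving measure, because $\rho^\circ h^\circ\ge c^\top y^\circ=(h^\circ)^2$. By (2.2), with $h_{\mathcal X}$ in place of $h$, any maximizer $y'$ satisfies $b_j^{\circ\top}y'=h_{\mathcal X}(y')=h^\circ$. The free derivatives of $a^\top y'$ therefore vanish at each $t_j^\circ$, and $y'-y^\circ$ is orthogonal to (4.1).

From now on, constants may depend on $\lambda^\circ$. Limits are taken as $(\lambda,\omega)\to(\lambda^\circ,0)$, uniformly over the iterates. We write $h=h(y)$ and $\sigma(t)=h-|a(t)^\top y|$. The next lemma is a localization estimate of a kind familiar in sparse deconvolution (Azaïs et al., 2015).

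**Lemma 4.3.** *Assume nondegeneracy at $\lambda^\circ$. Then $y\to y^\circ$ and $h\to h^\circ$. There are disjoint fixed neighbourhoods $\mathcal U_j$ of $t_j^\circ$ in $\mathcal X$, and points $\hat t_j\to t_j^\circ$, with the following properties for small $\omega$ and $|\lambda-\lambda^\circ|$.*

*(i) On $\mathcal U_j$, we have $\sigma(t)=h-\varsigma_ja(t)^\top y\ge\sigma(\hat t_j)+\kappa\|t-\hat t_j\|^2$. Outside these neighbourhoods, $\sigma\ge\kappa$. Moreover, $|\sigma(\hat t_j)|\le C\omega^2$.*

*(ii) Let $I_j=\{i:t_i\in\mathcal U_j,\ \operatorname{sign}(x_i)=\varsigma_j\}$, and let $I_0$ contain the other indices. Then*
$$\sum_{i\in I_0}|x_i|\le C\epsilon,\qquad\sum_{i\in I_j}|x_i|\,\|t_i-\hat t_j\|^2\le C\omega^2,\qquad\mu_j:=\sum_{i\in I_j}|x_i|\to\mu_j^\circ.$$

*Proof.* The inequalities $D(y)\ge-\epsilon$ and $\|y\|\le\Gamma h$ show that $y$ is bounded. Since $D(y)\ge D(y^\circ)-\epsilon$, every limit point of $y$ maximizes $D_{\mathcal X}$. Hence $y\to y^\circ$ and $h\to h^\circ$. In particular, $\sigma\to f$ uniformly on $\mathcal X$, and in $C^2$ near each $t_j^\circ$.

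Take for $\mathcal U_j$ a small box around $t_j^\circ$. By condition 1, $\sigma$ increases at a rate bounded away from zero when a coordinate that is not free at $t_j^\circ$ moves inward. On the face of $\mathcal X$ that contains $t_j^\circ$ in its relative interior, $\sigma$ is uniformly strongly convex within $\mathcal U_j$, with a minimizer $\hat t_j\to t_j^\circ$. This proves the growth bound. The bound outside the neighbourhoods follows by compactness.

The same face contains a grid point within distance $C/n$ of $\hat t_j$. There $\sigma\ge0$, and the free derivatives of $\sigma$ vanish at $\hat t_j$. Hence $\sigma(\hat t_j)\ge-C/n^2$.

For $i\in I_0$, the slack of $b_i$ is bounded away from zero. The first two bounds in (ii) now follow from (3.2), the growth bound and the boundedness of $\rho$. They imply
$$c=\lambda z+\sum_j\mu_jb_j^\circ+o(1).$$
By (2.2), $\lambda z\to\lambda^\circ y^\circ$, so linear independence gives $\mu_j\to\mu_j^\circ$. Finally, (3.2) gives $\mu_j\sigma(\hat t_j)\le\epsilon/2$, which completes (i). ∎

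**Theorem 4.4.** *Assume nondegeneracy at $\lambda^\circ\ge0$. If $\omega$ and $|\lambda-\lambda^\circ|$ are small enough, then for every iterate the rule (3.4) leaves at most*
$$C\,(1+p\,\epsilon^{d/2})$$
*grid points.*

*Proof.* We have $G\succeq(C\omega)^{-2}I$. This follows from Theorem 4.2 if $\lambda^\circ=0$, and from the first term of (3.3) otherwise. We also have $G\succeq B^2/(3R^2\epsilon^2)$. Writing $\bar b=B\alpha+(\bar b-B\alpha)$, we obtain for every $\alpha\in\mathbb R^{m+1}$
$$(\bar b^\top G^{-1}\bar b)^{1/2}\le\sqrt3R\epsilon\|\alpha\|+C\omega\|\bar b-B\alpha\|.\tag{4.4}$$

Put $\hat b_j=(\varsigma_ja(\hat t_j),-1)$. By Lemma 4.3(ii) and the Cauchy–Schwarz inequality,
$$B=\sum_j\mu_j\hat b_j\hat b_j^\top+O(\omega).$$
The $\hat b_j$ converge to linearly independent vectors, and the $\mu_j$ to positive limits. There are therefore bounded vectors $\alpha_j$ with $\hat b_{j'}^\top\alpha_j=\delta_{jj'}/\mu_j$. They satisfy $B\alpha_j=\hat b_j+O(\omega)$.

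Let $t$ be a remaining point, and let $b=\pm a(t)$ violate (3.4). Its slack is $O(\omega)$, so $t\in\mathcal U_j$ and $b=\varsigma_ja(t)$ for some $j$. Lemma 4.3(i) and (4.4) with $\alpha=\alpha_j$ give
$$\kappa\|t-\hat t_j\|^2-C\omega^2\le\sigma(t)\le C\omega\big(\omega+\|t-\hat t_j\|\big).$$
Thus $\|t-\hat t_j\|\le C\omega$. These $k$ balls contain at most $C(1+n\sqrt\epsilon)^d$ grid points. ∎

### 4.3 Limits of rules based on the information matrix

We consider two kinds of iterates, each with its usual dual point.

- **(a)** A design $w$ with $M=M(w)$ nonsingular, and $y=M^{-1}c$. The *summary* is $M$, and $\epsilon=\phi(w)-D(y)$.
- **(b)** For $\lambda>0$, a vector $x\ne0$ that minimizes the primal objective along its ray, and $y=z=(c-Ax)/\lambda$. The *summary* is $(Ax,\|x\|_1)$, and $\epsilon=L(x,z)-D(y)$.

A *summary rule* decides whether to discard a candidate $a$ from $a$, $\lambda$, $c$, $h(y)$ and the summary. It must be safe for every finite candidate set compatible with these data.

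Case (a) includes the rules $B_1,B_2,B_3$ of Pronzato and Sagnol (2021) and the rule $D_2$ of Sagnol and Pronzato (2023). Case (b) includes their rule $D_1$ at an optimally scaled $x$. The Lasso regions of Yamada and Yamada (2021) and Tran et al. (2022, 2023) also use the primal iterate only through $Ax$ and $\|x\|_1$.

The two cases can be treated together. In case (b), put $g=Ax/\rho$, $M=\lambda I+gg^\top$ and $w_i=|x_i|/\rho$. Optimal scaling means that $g^\top y=\rho$, so $My=c$ and $L(x,z)=c^\top y$. With $N=M-\lambda I$ and $\Phi=c^\top y$, we have in both cases
$$\epsilon=\lambda\|y\|^2+h^2-\Phi=h^2-y^\top Ny\ge h\sum_iw_i\sigma(t_i),\qquad N\preceq\sum_iw_ia_ia_i^\top.\tag{4.5}$$

We need a rank-one decomposition in the style of Sturm and Zhang (2003).

**Lemma 4.5.** *Let $N\succeq0$, $\alpha=y^\top Ny>0$ and $\alpha'=y'^\top Ny'>0$. Then $N$ is a convex combination of finitely many matrices $\gamma\gamma^\top$ with $(\gamma^\top y)^2=\alpha$ and $(\gamma^\top y')^2=\alpha'$.*

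*Proof.* The matrix $N^{1/2}(yy^\top/\alpha-y'y'^\top/\alpha')N^{1/2}$ has trace zero. Let $v_1,\dots,v_m$ be an orthonormal basis of its eigenvectors. For $\eta\in\{\pm1\}^m$, put $\gamma_\eta=2^{-m/2}N^{1/2}\sum_l\eta_lv_l$. Then
$$\sum_\eta\gamma_\eta\gamma_\eta^\top=N,\qquad\pi_\eta:=(\gamma_\eta^\top y)^2/\alpha=(\gamma_\eta^\top y')^2/\alpha',\qquad\sum_\eta\pi_\eta=1.$$
If $\pi_\eta=0$, choose $\eta'$ with $\pi_{\eta'}>0$ and replace the two vectors by $(\gamma_{\eta'}\pm\gamma_\eta)/\sqrt2$. This preserves the three relations and removes one zero weight. Once all weights are positive, take the vectors $\gamma_\eta/\sqrt{\pi_\eta}$. ∎

**Lemma 4.6.** *Assume nondegeneracy at $\lambda^\circ$. There are constants $\kappa_0,C_0>0$ such that the following holds for small $\omega$ and $|\lambda-\lambda^\circ|$. Suppose that $b=\pm a_i$ and $v\in\mathbb R^m$ satisfy*
$$c^\top v=0,\qquad v^\top Mv\le\kappa_0\epsilon,\qquad C_0\epsilon<h-b^\top y<(b+\lambda y/h)^\top v-C_0\epsilon.\tag{4.6}$$
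*Then no summary rule discards $a_i$.*

*Proof.* We construct a candidate set with the same data in which $a_i$ supports an optimal design. Note that $h$ and $\Phi$ have positive limits. Put $\zeta=\epsilon/(2\Phi)$ and, for $\tau\in[0,1]$,
$$y'=(1-\zeta)y+\tau v,\qquad h'=(c^\top y'-\lambda\|y'\|^2)^{1/2}.$$
We have $c^\top y'=\Phi-\epsilon/2$ and $\lambda\|v\|^2\le\kappa_0\epsilon$. By (4.5),
$$h'^2=h^2-2\lambda\tau\,y^\top v+O(\epsilon),\qquad h'=h-\lambda\tau\,y^\top v/h+O(\epsilon),$$
uniformly in $\kappa_0\le1$. Consequently,
$$b^\top y'-h'=-(h-b^\top y)+\tau(b+\lambda y/h)^\top v+O(\epsilon).$$
If $C_0$ exceeds the constant in this error term, then (4.6) yields $\tau\in(0,1)$ with $b^\top y'=h'$. Fix this $\tau$. The vectors $y$ and $y'$ are linearly independent, because $v\ne0$ and $c^\top v=0\ne c^\top y$.

Since $v^\top My=0$, for $\kappa_0\le1/4$ we have
$$y'^\top My'\le(1-\zeta)^2\Phi+\kappa_0\epsilon\le(1-\zeta)\Phi=c^\top y',$$
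that is, $y'^\top Ny'\le h'^2$. Also $y^\top Ny=h^2-\epsilon>0$ and $(y'-y)^\top N(y'-y)=O(\epsilon)$, so $y'^\top Ny'>0$.

Next, for small $\kappa_0$ and $\epsilon$,
$$\lambda\|y'-y\|^2+(h'-h)^2\le C(\kappa_0\epsilon+\epsilon^2)<\epsilon/2.$$
The left-hand side equals $2\Phi+\epsilon/2-2(\lambda y^\top y'+hh')$. Therefore the vector $g'=(c-\lambda y')/h'$ satisfies $g'^\top y<h$. It also satisfies $g'^\top y'=h'$ and $g'^\top y=h+O(\sqrt\epsilon)>0$.

The new candidate set consists of:

- the point $a_i$;
- the point $g_1=(g'-\pi b)/(1-\pi)$, with $\pi\in(0,1)$ so small that $|g_1^\top y|\le h$;
- a point $g_2$ with $g_2^\top y=h$ and $g_2^\top y'=0$;
- the vectors given by Lemma 4.5 for $N$;
- small multiples of the coordinate vectors, so that the set spans $\mathbb R^m$.

On this set, $h(y)=h$ and $h(y')=h'$. The vectors of Lemma 4.5 carry a design with information matrix $M$. In case (b) they equal $\pm g$, so they also reproduce $(Ax,\|x\|_1)$. The data of the rule are thus unchanged.

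Finally, let $w'$ put weights $\pi$ and $1-\pi$ on $a_i$ and $g_1$. Since $b^\top y'=g_1^\top y'=h'$, we get $M(w')y'=\lambda y'+h'g'=c$. Hence $\phi(w')=c^\top y'=D(y')$, and $w'$ is optimal. ∎

**Theorem 4.7.** *Assume nondegeneracy at $\lambda^\circ$, with $k$ support points. Consider any iterate of kind (a) or (b) with $\epsilon\ge n^{-2}$, where $\epsilon$ and $|\lambda-\lambda^\circ|$ are small enough.*

*(i) If $\lambda^\circ=0$, $k<m$ and $\lambda\le\epsilon$, then every summary rule leaves at least $\kappa p$ points.*

*(ii) If $k\ge2$ and some $t_j^\circ$ is interior to $\mathcal X$, then every summary rule leaves at least $\kappa p\,\epsilon^{d/4}$ points.*

*Proof.* Throughout, $\omega^2\le4\epsilon$.

(i) Fix a unit vector $v^\circ$ orthogonal to all $a(t_j^\circ)$. Let $v_0$ be its projection onto the orthogonal complement of the vectors $a(\hat t_j)$, so that $v_0\to v^\circ$. By Lemma 4.3(i),
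$$(a(t)^\top v_0)^2\le C\min_j\|t-\hat t_j\|^2\le C(\sigma(t)+\epsilon)$$
at every grid point. With (4.5) and $\lambda\le\epsilon$, this gives $v_0^\top Mv_0\le C\epsilon$, and hence $c^\top v_0=y^\top Mv_0=O(\sqrt\epsilon)$.

The vector $v_1=v_0-(c^\top v_0/\Phi)y$ is the $M$-orthogonal projection of $v_0$ onto $c^\perp$. Thus $v_1^\top Mv_1\le C\epsilon$ and $v_1\to v^\circ$. For a small constant $\tau_0>0$, both vectors $v=\pm\tau_0v_1$ satisfy the first two conditions of (4.6).

Consider the relatively open set
$$\Omega=\{t\in\mathcal X:0<f(t)<\tau_0|a(t)^\top v^\circ|\}.$$
By regularity, $\partial_la(t_j^\circ)^\top v^\circ\ne0$ for some $j$ and some $l$ free at $t_j^\circ$. Along that coordinate, $f$ grows quadratically and $|a^\top v^\circ|$ grows linearly. So $\Omega$ is nonempty and contains a closed ball. On this ball, the last condition of (4.6) holds for all small $\epsilon$, with the signs chosen so that $b^\top y\ge0$ and $b^\top v>0$. The ball contains at least $\kappa p$ grid points.

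(ii) Say that $t_1^\circ$ is interior. The two vectors
$$b_1^\circ+\lambda^\circ y^\circ/h^\circ\qquad\text{and}\qquad c/h^\circ=\sum_j(\mu_j^\circ/h^\circ)\,b_j^\circ+\lambda^\circ y^\circ/h^\circ$$
have the same positive inner product with $y^\circ$. They are distinct because $k\ge2$, so they are not parallel. Choose $v_1\perp c$ with $(b_1^\circ+\lambda^\circ y^\circ/h^\circ)^\top v_1>0$, and put $v=\tau_0\sqrt\epsilon\,v_1$.

Since $M$ is bounded, the first two conditions of (4.6) hold for a small constant $\tau_0$. For $t$ near $t_1^\circ$ and $b=\varsigma_1a(t)$, we have $(b+\lambda y/h)^\top v\ge\kappa\sqrt\epsilon$. As $\nabla\sigma(\hat t_1)=0$, we also have
$$\kappa\|t-\hat t_1\|^2-C\epsilon\le\sigma(t)\le C\|t-\hat t_1\|^2+C\epsilon.$$
For a small constant $\tau_1>0$, (4.6) therefore holds on the shell $\tau_1\epsilon^{1/4}\le\|t-\hat t_1\|\le2\tau_1\epsilon^{1/4}$. Since $n\epsilon^{1/4}\ge\epsilon^{-1/4}$ is large, this shell contains at least $\kappa p\epsilon^{d/4}$ grid points. ∎

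**Remark 4.1.** For $\lambda=0$, the construction of Todd (1988) and Ye (1990) corresponds to relaxing (3.2) to $\sum_ix_i^2(\bar b_i^\top\bar y')^2\le\epsilon^2/4$. This is not a summary rule, but its region does not shrink uniformly in the mesh. In the nondegenerate case with $k<m$, let $x$ be optimal on the grid. Lemma 4.3, applied with an optimal dual point and gap $n^{-2}$, gives a unit vector $v$ with $\sum_ix_i^2(a_i^\top v)^2=O(n^{-2})$. If the available dual point has gap $\epsilon$, the region therefore contains a segment through $\bar y^*$, in direction $(v,0)$, whose length is of order $n\epsilon$. The ellipsoid of Theorem 4.2 has diameter $O(\sqrt\epsilon+1/n)$.

## 5 Example: singular designs in quadratic regression

Take $a(t)=(1,t^\top,\|t\|^2)^\top$, so that $m=d+2$. Let $t_1^\circ\in(0,\frac12)^d$, $t_2^\circ=(1,\dots,1)$ and
$$c=\mu_2^\circ a(t_2^\circ)-\mu_1^\circ a(t_1^\circ),\qquad\mu_1^\circ,\mu_2^\circ>0.$$
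For $d=1$, this family includes the estimation of the slope of a parabola at any point of $(\frac12,\frac34)$. Define $y^\circ$ by
$$a(t)^\top y^\circ=(\mu_1^\circ+\mu_2^\circ)\left(\frac{2\|t-t_1^\circ\|^2}{\|t_2^\circ-t_1^\circ\|^2}-1\right).$$
The absolute value of this function is maximal exactly at $t_1^\circ$ and $t_2^\circ$. By (2.2), $y^\circ$ is optimal for $\lambda^\circ=0$. The optimal design is unique, and its information matrix has rank $2<m$.

Conditions 1 and 2 of Section 4.2 are immediate. For condition 3, a model function whose value and gradient vanish at $t_1^\circ$ is a multiple of $\|t-t_1^\circ\|^2$, so it is zero if it also vanishes at $t_2^\circ$. The same observation shows that $(\mu_1^\circ,\mu_2^\circ,t_1^\circ)\mapsto c$ has an invertible differential. These vectors $c$ therefore form an open set.

For small $\epsilon\ge n^{-2}$, Theorems 4.4 and 4.7 give the following fractions of remaining points.

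| Prior | Any summary rule | Rule (3.4) |
|---|---|---|
| $0\le\lambda\le\epsilon$ | at least $\kappa$ | at most $C\epsilon^{d/2}$ |
| small fixed $\lambda>0$ | at least $\kappa\epsilon^{d/4}$ | at most $C\epsilon^{d/2}$ |

## 6 Conclusion

Safe screening for $c$-optimal design does not require a prior or a nonsingular optimal design. For smooth models on grids and almost every $c$, the constraints at nearby candidates confine the dual solution in the directions that the information matrix misses. This removes the factor $\lambda^{-1/2}$ from the margin of (1.1). For nondegenerate problems with several support points, one of them interior, the same rule also improves the exponent in the number of remaining points from $d/4$ to $d/2$.

The rule is explicit, but the constants in its analysis are not, and they depend on the model and on $c$. The null set excluded in Theorem 4.2 can contain vectors of practical interest, such as $c=a(t)$ in univariate quadratic regression. For these vectors the rule is still safe, but we prove no rate. We have not measured running times.

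## Appendix A. Extension to $L$-optimality

Replace $c$ by $K\in\mathbb R^{m\times r}$, so that the criterion is $\operatorname{trace}[K^\top M^-(w)K]$. With the Frobenius inner product and $h(Y)=\max_i\|Y^\top a_i\|$, the objectives become
$$L(X,Z)=\|X\|_{1,2}^2+\lambda\|Z\|_F^2\quad\text{subject to }AX+\lambda Z=K,$$
$$D(Y)=2\langle K,Y\rangle-\lambda\|Y\|_F^2-h(Y)^2,$$
where $\|X\|_{1,2}$ is the sum of the Euclidean norms of the rows of $X$. The equalities (2.1) still hold; see Sagnol and Pronzato (2023, Appendix A) for $\lambda>0$ and Sagnol (2011) for $\lambda=0$.

Write the $i$th row of $X$ as $x_i\psi_i^\top$, with $x_i\ge0$ and $\|\psi_i\|=1$, and put $b_i=a_i\psi_i^\top$, viewed as a vector of $\mathbb R^{mr}$. The function $h(Y)$ is the maximum of $|\langle a_j\psi^\top,Y\rangle|$ over all $j$ and all unit vectors $\psi$. A triple now consists of $b_i$ and any two matrices of the form $a_j\psi^\top$.

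With these conventions, identity (2.2) and the proof of Lemma 3.1 are unchanged. Define $G$, of order $mr+1$, by (3.3). Since $\big|\|Y^{*\top}a_i\|-\|Y^\top a_i\|\big|\le\|a_i\|\,\|Y^*-Y\|_F$, the point $a_i$ is inessential whenever
$$h(Y)-\|Y^\top a_i\|>\big((1+\|a_i\|^2)/\lambda_{\min}(G)\big)^{1/2}.\tag{A.1}$$

On the grid of Section 4, we give $b_i$ the triples with endpoints
$$a(t_i\pm se_l)\,\psi_i^\top\qquad\text{and}\qquad a(t_i)\,(\psi_i\cos s\pm\psi'\sin s)^\top.$$
The first kind is used whenever both points lie in $\mathcal X$. In the second kind, $\psi'$ ranges over an orthonormal basis of $\psi_i^\perp$.

**Theorem A.1.** *For every model as in Section 4 and almost every $K$, there are $C,\omega_0>0$ such that $G\succeq(C\omega)^{-2}I$ for all $\lambda\ge0$ and all iterates with $\omega\le\omega_0$. The margin in (A.1) is then $O(\sqrt\epsilon+1/n)$.*

*Proof.* We have $L(X,Z)\le D(Y)+\epsilon\le\Gamma^2\|K\|_F^2+\epsilon$, together with $U\le Cs$ and $\|q\|\le Cs^2$. Hence (4.3) still holds.

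Suppose that the conclusion fails for $K$. We argue as in Theorem 4.2, using the measures $\sum_ix_i\delta_{(t_i,\psi_i)}$ on the product of $\mathcal X$ and the unit sphere. This yields a limit measure $\nu$ with $K=\int a(t)\psi^\top d\nu$, and a nonzero matrix $W$ with two properties. First, the matrix $B$ and the triples of the second kind give $\int\|W^\top a(t)\|^2d\nu=0$. Second, the triples of the first kind give $\psi^\top W^\top\partial_la(t)=0$ for $(t,\psi)\in\operatorname{supp}\nu$ and $l$ free at $t$.

Write $K=\sum_{j\le mr}\alpha_ja(\tau_j)\psi_j^\top$ with $(\tau_j,\psi_j)\in\operatorname{supp}\nu$. Consider the smooth map $(\gamma_j,\tau_j')_j\mapsto\sum_ja(\tau_j')\gamma_j^\top$, where $\gamma_j\in\mathbb R^r$ and $\tau_j'$ varies in the relatively open face containing $\tau_j$. At $(\alpha_j\psi_j,\tau_j)_j$, the range of its differential is orthogonal to $W$. Thus $K$ is a critical value of one of finitely many smooth maps, and such values form a null set by Sard's theorem. ∎
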